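# An exact criterion for the Q-property of multiplicative transformations on C\*-algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an element, or a multiplier, of an arbitrary complex C\*-algebra. We prove that the linear complementarity problem for $X\mapsto AXA^*$ is solvable for all self-adjoint data if and only if $|\varphi(A)|$ is bounded away from zero on each family of mutually orthogonal pure states $\varphi$. For the bounded or the compact operators on a complex Hilbert space, this means that $0$ lies in neither the numerical range nor the essential numerical range of $A$. On a real Hilbert space, the criterion for bounded operators is uniform definiteness of $A+A^T$, which extends Balaji's characterization for matrices.

*Keywords:* Multiplicative transformations; Complementarity; Pure states; Essential numerical range

## 1. Introduction

Let $\mathfrak A$ be a nonzero complex C\*-algebra and $\mathfrak M$ its multiplier algebra, so that $\mathfrak M=\mathfrak A$ when $\mathfrak A$ is unital. Each $A\in\mathfrak M$ defines a multiplicative transformation $M_A(X):=AXA^*$ of $\mathfrak A$. For a self-adjoint $Q\in\mathfrak A$, the problem SDLCP$(M_A,Q)$ asks for $X\in\mathfrak A$ with

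$$X\succeq0,\qquad AXA^*+Q\succeq0\qquad\text{and}\qquad X(AXA^*+Q)=0 .$$

If a solution exists for every $Q$, then $M_A$ has the *Q-property*. The same definitions apply to the bounded operators on a real Hilbert space. For real matrices, this is a semidefinite linear complementarity problem in the sense of Gowda and Song [6].

Balaji [3] proved that, for a real matrix $A$, the Q-property forces $A+A^T$ to be positive or negative definite. The converse, with uniqueness, is in [13]; see also [4]. Related results concern quadratic representations on Euclidean Jordan algebras [7], automorphisms of the second-order cone [10], and solvability of feasible problems when $A$ has rank one [15]. All these results are finite dimensional.

In infinite dimensions both obvious analogues of definiteness fail. It is not sufficient that $0$ lie outside the numerical range $W(A)$, and on a complex space it is not necessary that $0$ lie outside its closure (Examples 1 and 2). The following theorem gives the exact condition. Here $W_e$ is the essential numerical range, and states of $\mathfrak A$ are extended canonically to $\mathfrak M$.

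**Theorem 1.** *For $A\in\mathfrak M$, the following statements are equivalent.*

1. *$\inf_{\varphi\in\Phi}|\varphi(A)|>0$ for each nonempty family $\Phi$ of mutually orthogonal pure states of $\mathfrak A$.*
2. *$0\notin W(\pi(A))\cup W_e(\pi(A))$ for every irreducible representation $\pi$ of $\mathfrak A$, and there is $\delta>0$ with $\operatorname{dist}(0,W(\pi(A)))\ge\delta$ for all but finitely many equivalence classes of such $\pi$.*
3. *SDLCP$(M_A,Q)$ has exactly one solution for each self-adjoint $Q\in\mathfrak A$.*
4. *$M_A$ has the Q-property.*

The main point is the equivalence of the criteria (1) and (2) with (4). Uniqueness is also a tool in the existence proof. Item (1) says that every diagonal of $A$ is invertible, in analogy with Murty's diagonal test for nonnegative Q-matrices [11]. It takes simpler forms in the usual classes of algebras.

**Corollary 1.** *The Q-property of $M_A$ is equivalent to:*

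(a) *$0\notin W(A)\cup W_e(A)$, if $\mathfrak A$ consists of all bounded, or all compact, operators on a complex Hilbert space;*

(b) *$\operatorname{Re}(\omega A)\succeq\delta I$ for some $|\omega|=1$ and $\delta>0$, if $\mathfrak A$ is unital and simple;*

(c) *$\varphi(A)\ne0$ for every pure state $\varphi$, if $\mathfrak A$ is a von Neumann algebra.*

The method also covers real Hilbert spaces. For $H=\mathbb R^n$, the next theorem is the characterization in [3].

**Theorem 2.** *Let $H$ be a real Hilbert space and $A\in B(H)$. Then $M_A$ has the Q-property on $B(H)$ if and only if $A+A^T\succeq\delta I$ or $A+A^T\preceq-\delta I$ for some $\delta>0$. In that case all solutions are unique.*

## 2. Preliminaries

We use the following notation.

- Inner products are linear in the first variable. We call $A$ *accretive* if $\operatorname{Re}A\succeq0$, and *strictly accretive* if $\operatorname{Re}A\succeq\delta I$ for some $\delta>0$. To *rotate* $A$ is to multiply it by a scalar of modulus one. This does not change $M_A$.
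- For $A\in B(H)$, the set $W(A):=\{\langle Av,v\rangle:\|v\|=1\}$ is convex by the Toeplitz–Hausdorff theorem. Hence $A$ has an accretive rotation unless $\langle Av,v\rangle$ takes every scalar value on $H$. In particular, it has one if $0\notin W(A)$.
- $W_e(A)$ is the intersection of the closures of the sets $\{\langle Av,v\rangle:v\in L,\ \|v\|=1\}$, over all closed subspaces $L$ of finite codimension (see [5]). It is compact and convex, and is empty if $\dim H<\infty$.
- Choose one irreducible representation of $\mathfrak A$, on a space $H_\alpha$, from each equivalence class. Then $\mathfrak M$ acts faithfully on $\bigoplus H_\alpha$, and $\mathfrak A''=\prod B(H_\alpha)$. Write $C_\alpha$ for the restriction of $C$ to $H_\alpha$.
- A *pure vector* is a unit vector in some $H_\alpha$. The pure states of $\mathfrak A$ are the vector states of pure vectors. Two of them are orthogonal exactly when the vectors are orthogonal.

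Representations of unital algebras are unital, and we usually omit their symbols.

**Definition 1.** Let $R$ be self-adjoint.

- A *splitting* of $R$ (for $A$) is a pair $X,Y\succeq0$ with $Y-X=R$ and $XAY=0$.
- A *neutral eigenvector* of $(A,R)$ is a vector $v\neq0$, in some representation of the algebra under consideration, such that $RAv\in\mathbb Cv$ and $\langle Av,v\rangle=0$.

If $A$ is invertible, then $X$ solves SDLCP$(M_A,ARA^*)$ exactly when $(X,X+R)$ is a splitting. The equation $XAY=0$ depends only on the closed ranges of $X$ and $Y$. It therefore persists if $X$ or $Y$ is replaced by its square root or by a smaller positive operator. Every splitting satisfies

$$\lambda(\lambda-RA)=(\lambda+XA)(\lambda-YA).\tag{1}$$

Besides the elementary theory of states and ideals [12], we need the following facts.

**(F1)** (Kadison transitivity [12, 2.7.5].) Let $\mathfrak B\subseteq B(H)$ be a nondegenerate C\*-algebra, $P\in\mathfrak B''$ a finite rank projection, $T\in\mathfrak B''$ self-adjoint, and $\varepsilon>0$. There is a self-adjoint $S\in\mathfrak B$ with $SP=TP$ and $\|S\|\le\|T\|+\varepsilon$.

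**(F2)** (Excision [1, Proposition 2.2].) Given a pure state $\varphi$ of $\mathfrak B$, finitely many $C\in\mathfrak B$ and $\varepsilon>0$, there is a positive contraction $h\in\mathfrak B$ with $\varphi(h)=1$ and $\|hCh-\varphi(C)h^2\|<\varepsilon$ for these $C$.

**(F3)** (Shorted operators, due to Krein; see [2].) For $X\succeq0$ and a closed subspace $F$, there is an operator $X_F$ with range in $F$ such that $0\preceq X_F\preceq X$ and
$$\langle X_Fz,z\rangle=\inf_{k\perp F}\langle X(z+k),z+k\rangle .$$

**(F4)** An irreducible C\*-algebra containing a nonzero compact operator contains all of them. Each of its representations is then a direct sum of copies of the identity representation and a representation that annihilates the compact operators.

The last two facts follow directly from the definitions.

**(F5)** $W_e(A)$ contains every limit of $\langle Av_k,v_k\rangle$ along weakly null unit vectors. If $0\in W_e(A)$, one can choose inductively unit vectors $v_k$ with $|\langle Av_k,v_k\rangle|<2^{-k}$ and with the spaces $\operatorname{span}\{v_k,Av_k\}$ mutually orthogonal. If a state of a unital C\*-algebra $\mathfrak B\subseteq B(H)$ annihilates the compact operators in $\mathfrak B$, its value at $A\in\mathfrak B$ lies in $W_e(A)$. Indeed, it extends to a state of $B(H)$ annihilating all compact operators.

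**(F6)** If $x\ne0$ and $\langle y,x\rangle$ is real, there is a self-adjoint $T$ of norm $\|y\|/\|x\|$ that vanishes on $\{x,y\}^\perp$ and has $Tx=y$. On $\operatorname{span}\{x,y\}$, take a multiple of a reflection or of the identity.

## 3. Result

Lemmas 1–6 prove necessity in Theorem 1. We first exclude a single pure state vanishing at $A$, and then an orthogonal sequence along which the values tend to zero. Lemmas 7–10 show that, for accretive $A$, only neutral eigenvectors can obstruct existence or uniqueness, and then remove this obstruction under item (2). Finally, we glue together splittings from finitely many quotients.

In the first two lemmas, $H$ may be real or complex.

**Lemma 1.** *Let $(X,Y)$ be a splitting of $R$ in $B(H)$, and let $RAv=\lambda v$ with $\|v\|=1$ and $\lambda\ne0$. If $W(A)$ contains no negative multiple of $\lambda$, then*
$$|\lambda|\le\|Y\|\,|\langle Av,v\rangle| .$$

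**Proof.** If $XAu=-\lambda u$ for a unit vector $u$, then $0<\langle XAu,Au\rangle=-\lambda\overline{\langle Au,u\rangle}$, contrary to the hypothesis. So $\lambda+XA$ is injective, and (1) gives $YAv=\lambda v$. Hence
$$|\lambda|^2=\|YAv\|^2\le\|Y\|\langle YAv,Av\rangle=\|Y\|\,|\lambda|\,|\langle Av,v\rangle|.\qquad\square$$

The next lemma uses an operator form of the corner reduction in [3].

**Lemma 2.** *Let $A\in B(H)$ be surjective. Put $B:=A^*(AA^*)^{-1}$ and $F:=B^2H$, a closed subspace.*

(i) *If $R=R^*$ has range in $F$ and SDLCP$(M_A,ARA^*)$ is solvable in $B(H)$, then $R$ has a splitting in $B(H)$.*

(ii) *If $A$ is not injective, then $\langle Aw,w\rangle$ takes every scalar value on $F$.*

**Proof.** (i) We have $AB=I$, and $E:=BA$ is the orthogonal projection onto $BH=(\ker A)^\perp\supseteq F$. Let $X$ be a solution and $Z:=A(X+R)A^*$. Then
$$Y:=BZB^*=EXE+R\succeq0,\qquad XAY=XZB^*=0.$$
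Put $X_1:=X_{F+\ker A}$. Since $E(F^\perp)=(F+\ker A)^\perp$, (F3) gives $Y_F=EX_1E+R$. Also $X_1AY_F=0$, and $EAY_F=AY_F$ because $AF=BH$. Thus $(EX_1E,Y_F)$ is a splitting.

(ii) The restriction $B:BH\to BH$ is bounded below and not surjective. The same then holds for $B-\lambda$ when $|\lambda|$ is small. Choose a unit vector $z\in BH$ orthogonal to $(B-\lambda)BH$. Then $w:=Bz\in F$ satisfies $\langle Aw,w\rangle=\langle z,Bz\rangle=\bar\lambda$. Scaling $w$ gives all values. $\square$

**Lemma 3.** *Let $\mathfrak B\subseteq B(H)$ be an irreducible C\*-algebra, and let $A$ and a projection $P$ be multipliers of $\mathfrak B$. If $\langle Av,v\rangle$ takes every complex value on $PH$, then some self-adjoint $R\in P\mathfrak BP$ has no splitting in $B(H)$.*

**Proof.** By Lemma 11 (see Appendix), there are $v_1,v_2\in PH$ with
$$A_0:=[\langle Av_j,v_i\rangle]_{i,j}=\begin{bmatrix}-1&\beta\\ \gamma&1\end{bmatrix},\qquad\beta\ne\bar\gamma .$$
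Replacing $A$ by $-A$ and interchanging $v_1,v_2$ if necessary, assume $|\beta|\le|\gamma|$. Define
$$R_0:=\begin{bmatrix}-1&\bar\gamma\\ \gamma&1\end{bmatrix}^{-1},\qquad\mu:=\frac{1+\beta\gamma}{1+|\gamma|^2}.$$
Then
$$R_0A_0=\begin{bmatrix}1&*\\0&\mu\end{bmatrix},\qquad R_0A_0^*=\begin{bmatrix}\bar\mu&0\\ *&1\end{bmatrix}.\tag{2}$$
Since $|\mu|\le1$ and $\mu\ne1$, the segment $[0,\mu]$ has positive distance from $[1,\infty)$.

Fix a unit vector $\xi$. Apply (F1) to the real and imaginary parts of $z\mapsto\langle z,\xi\rangle v_i$ on $\operatorname{span}\{\xi,PAv_1\}$, and multiply on the left by $P$. This gives $B_i\in P\mathfrak B$ with
$$B_i\xi=v_i,\qquad B_i^*Av_1=\langle Av_1,v_i\rangle\xi .$$
Apply (F2) to the vector state of $\xi$ and the elements $B_i^*AB_j$. Then $h\xi=\xi$, and the row operator $G:=[B_1h\ \ B_2h]:H^2\to H$ satisfies
$$G^*AG=A_0\otimes h^2+O(\varepsilon).\tag{3}$$
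Here and below, the constants in $O(\varepsilon)$ depend only on $A,A_0,B_1,B_2$.

Put $R:=G(R_0\otimes I)G^*\in P\mathfrak BP$. By (2),
$$RAv_1=G(R_0A_0e_1\otimes\xi)=v_1 .$$
Suppose that $(X,Y)$ is a splitting of $R$. By (1), either $I-YA$ or $I+XA$ is not invertible. In the latter case, neither is $I+AX$ or its adjoint. So $1$ belongs to the spectrum of $YA$ or of $-XA^*$. The largest real point $t\ge1$ of that spectrum is a boundary point, and hence an approximate eigenvalue.

Suppose first that $(YA-t)u_k\to0$ with $\|u_k\|=1$. Since $\langle YAu_k,Au_k\rangle\ge0$, we have
$$\liminf\operatorname{Re}\langle Au_k,u_k\rangle\ge0.\tag{4}$$
Multiplication by $XA$ gives $XAu_k\to0$, so $(RA-t)u_k\to0$. Put
$$z_k=(z_k',z_k''):=t^{-1}(R_0\otimes I)G^*Au_k .$$
These vectors are bounded independently of $\varepsilon$ and $t$, and $u_k=Gz_k+o(1)$. By (3),
$$tz_k=(R_0A_0\otimes h^2)z_k+O(\varepsilon)+o(1).$$
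The inverse of $t-\mu h^2$ is bounded independently of $t$ and $h$. The second row therefore gives $z_k''=O(\varepsilon)+o(1)$. Consequently $\|B_1hz_k'\|=1+O(\varepsilon)+o(1)$, and (3) yields
$$\operatorname{Re}\langle Au_k,u_k\rangle=-\|hz_k'\|^2+O(\varepsilon)+o(1)\le-\|B_1\|^{-2}+O(\varepsilon)+o(1).$$
For small $\varepsilon$, this contradicts (4).

Suppose instead that $(-XA^*-t)u_k\to0$. Then $\limsup\operatorname{Re}\langle Au_k,u_k\rangle\le0$, and $YA^*X=0$ gives $(RA^*-t)u_k\to0$. Define $z_k$ with $A^*$ in place of $A$. The second matrix in (2) gives $z_k'=O(\varepsilon)+o(1)$, and hence
$$\operatorname{Re}\langle Au_k,u_k\rangle\ge\|B_2\|^{-2}+O(\varepsilon)+o(1).$$
This is again impossible for small $\varepsilon$. $\square$

**Lemma 4.** *If $M_A$ has the Q-property on $\mathfrak A$, then $A$ is invertible in $\mathfrak M$ and $0\notin W(A_\alpha)$ for every $\alpha$.*

**Proof.** For $C\in\mathfrak A$, a solution $X$ for $Q=-CC^*$ satisfies
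$$CC^*\preceq\|X\|AA^*.\tag{5}$$
Thus the range of $A_\alpha$ contains the range of every $C_\alpha$. By (F1), $A_\alpha$ is surjective.

Let $\mathfrak B$ be the image of $\mathfrak A$ in $B(H_\alpha)$. Self-adjoint elements lift, so the Q-property passes to $\mathfrak B$. Form $B$ and $F$ from $A_\alpha$ as in Lemma 2. The projection $B^2(B^{*2}B^2)^{-1}B^{*2}$ onto $F$ is a multiplier of $\mathfrak B$. By Lemmas 2(i) and 3, $\langle Av,v\rangle$ omits a value on $F$. By Lemma 2(ii), $A_\alpha$ is invertible. Hence $F=H_\alpha$, and we may rotate so that $A_\alpha$ is accretive.

If $\langle Av,v\rangle=0$ for a unit vector $v\in H_\alpha$, then (F6) and (F1) give a self-adjoint $R\in\mathfrak B$ with $RAv=v$. This $R$ has a splitting, contradicting Lemma 1.

Finally, (5) shows that the linear maps $C\mapsto A_\alpha^{-1}C_\alpha$ are pointwise bounded on $\mathfrak A$. They are therefore uniformly bounded. Applying them to an approximate unit gives $\sup_\alpha\|A_\alpha^{-1}\|<\infty$. $\square$

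Transitivity prescribes an element of $\mathfrak A$ on only finitely many vectors. The next lemma is the key to an infinite construction: two vectors suffice to control the errors.

**Lemma 5.** *Suppose that $0\notin W(A_\alpha)$ for all $\alpha$, and that $\langle Av_k,v_k\rangle\to0$ for an orthonormal sequence of pure vectors. Then there is a space $E_0$, spanned by at most two pure vectors, with the following property. If $C\in\mathfrak A$ vanishes on $E_0$, if $E$ is spanned by finitely many pure vectors, and if $\varepsilon>0$, then some pure vector $w\perp E$ satisfies*
$$\|Cw\|<\varepsilon,\qquad|\langle Aw,w\rangle|<\varepsilon .$$

**Proof.** Let $H_k$ be the space $H_\alpha$ containing $v_k$. Choose $|\omega_k|=1$ with $\operatorname{Re}(\omega_kA)\succeq0$ on $H_k$. Then $\operatorname{Re}(\omega_kA)v_k\to0$. After passing to a subsequence and rotating $A$, we may assume that $\omega_k\to1$ and that the $H_k$ are all distinct or all equal. Write $A=D+iS$ with $D,S$ self-adjoint. Then $Dv_k\to0$.

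Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $T\in\mathfrak M$, let $\nu(T)$ be $\lim_{\mathcal U}\|T|_{H_k}\|$ if the $H_k$ are distinct, and the essential norm of $T|_{H_1}$ if they are equal. In both cases $\nu$ is a C\*-seminorm, and
$$\lim_{\mathcal U}\|T|_{H_k\cap E^\perp}\|\ge\nu(T)\tag{6}$$
for every $E$ as in the statement.

The states of $\mathfrak M$ that vanish on $\ker\nu$ and at $D^2$ form a weak\* compact face. This face contains $\lim_{\mathcal U}\langle\,\cdot\,v_k,v_k\rangle$, which vanishes at $S$. Maximizing and minimizing the value at $S$, we find pure states $\psi_\pm$ in the face with $\pm\psi_\pm(S)\ge0$. Each of them either vanishes on the ideal $\mathfrak A$ or is given by a pure vector. Let $E_0$ be the span of the pure vectors so obtained.

Let $C,E,\varepsilon$ be given. Then $\psi_\pm(C^*C)=0$. For $t\ge1$, choose $\kappa$ such that
$$T_\pm:=\kappa I\pm S-t(C^*C+D^2)\succeq0 .$$
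We have $\nu(T_\pm)\ge\psi_\pm(T_\pm)\ge\kappa$. Applying (6) to $T_\pm^{1/2}$, we obtain a single index $k$ and unit vectors $u_\pm\in H_k\cap E^\perp$ with $\langle T_\pm u_\pm,u_\pm\rangle>\kappa-1/t$. Hence
$$\pm\langle Su_\pm,u_\pm\rangle>-1/t,\qquad\|Cu_\pm\|^2+\|Du_\pm\|^2\le(\|S\|+1)/t .$$

If $|\langle Su,u\rangle|\le1/t$ for $u=u_+$ or $u=u_-$, take $w:=u$. Otherwise the two values have opposite signs. Changing the sign of $u_-$, arrange that $\operatorname{Re}\langle u_+,u_-\rangle\ge0$. Every point of the segment $[u_-,u_+]$ then has norm at least $1/\sqrt2$, and the form of $S$ vanishes at one such point. Normalize that point to get $w$.

In either case $|\langle Sw,w\rangle|\le1/t$, while $\|Cw\|^2$ and $\|Dw\|^2$ are at most $2(\|S\|+1)/t$. Take $t$ large. $\square$

**Lemma 6.** *If $M_A$ has the Q-property, then item (1) of Theorem 1 holds.*

**Proof.** Suppose not. By Lemma 4, $A$ is invertible and the hypotheses of Lemma 5 hold. Starting from $R_0:=0$, we construct self-adjoint $R_n\in\mathfrak A$ and pure vectors $w_n$ such that
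$$R_nAE_0=0,\qquad R_nAw_j=\lambda_jw_j\ \ (j\le n),\qquad0<|\langle Aw_n,w_n\rangle|<4^{-n}.$$
Here $\lambda_j$ is the positive multiple of $\langle Aw_j,w_j\rangle$ with modulus $2^{-j}$.

Given $R_{n-1}$, put $L:=A(E_0+\operatorname{span}\{w_1,\dots,w_{n-1}\})$. Obtain $w_n$ from Lemma 5 with
$$C:=R_{n-1}A,\qquad E:=L+A^*L+A^*R_{n-1}L,\qquad\varepsilon:=4^{-n}.$$
The vectors
$$x:=Aw_n,\qquad y:=\lambda_nw_n-R_{n-1}Aw_n$$
lie in one $H_\alpha$ and are orthogonal to $L$. Moreover, $\langle y,x\rangle$ is real and $\|y\|\le2^{1-n}$. By (F6) and (F1), there is a self-adjoint $\Delta\in\mathfrak A$ with
$$\Delta L=0,\qquad\Delta x=y,\qquad\|\Delta\|\le2^{1-n}\|A^{-1}\|+2^{-n}.$$
Then $R_n:=R_{n-1}+\Delta$ has the required properties.

The $R_n$ converge to some $R\in\mathfrak A$, and $RAw_n=\lambda_nw_n$ for all $n$. By the Q-property, $R$ has a splitting $(X,Y)$. If $w_n\in H_\alpha$, the convex set $W(A_\alpha)$ omits $0$ and contains a positive multiple of $\lambda_n$. It therefore contains no negative multiple. Lemma 1 gives $\|Y\|\ge2^n$ for every $n$, which is absurd. $\square$

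We turn to sufficiency. In Lemmas 7–9, all elements belong to a unital C\*-algebra $\mathfrak B$.

**Lemma 7.** (i) *If $A$ is accretive and $R$ has two different splittings, then $(A,R)$ has a neutral eigenvector in an irreducible representation.*

(ii) *If no pure state vanishes at $A$, then $A$ is invertible and each $R$ has at most one splitting.*

**Proof.** (i) Let $(X,Y)\ne(X',Y')$ be splittings. Put
$$K:=X^{1/2}AY'^{1/2},\qquad B:=X^{1/2}AX^{1/2},\qquad C:=Y'^{1/2}AY'^{1/2}.$$
Since $X+Y'=X'+Y$,
$$BK+KC=X^{1/2}A(X'+Y)AY'^{1/2}=0 .$$

Suppose $K\ne0$. Put $\kappa:=\|K\|^2$ and $P:=\kappa I-K^*K$. Then $P$ is positive and not invertible, and
$$PC+C^*P=\kappa(C+C^*)+K^*(B+B^*)K .$$
Both terms on the right are positive. If $P\xi=0$ in some representation, the form of the left side vanishes at $\xi$. It follows that
$$(C+C^*)\xi=0,\qquad(B+B^*)K\xi=0,\qquad PC\xi=0.\tag{7}$$
So $\ker P$ reduces $C$, and $C$ is skew-adjoint there.

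Choose a pure state that maximizes the value at $\operatorname{Im}C$ on the face of states vanishing at $P$. Its cyclic vector $\xi$ maximizes the form of $\operatorname{Im}C$ on the unit sphere of $\ker P$. Hence $C\xi=i\mu\xi$ with $\mu$ real. The vector $\eta:=K\xi$ satisfies $\|\eta\|^2=\kappa$ and $B\eta=-i\mu\eta$. By (7), also $B^*\eta=i\mu\eta$.

Put $v:=Y'^{1/2}\xi$ and $u:=X^{1/2}\eta$. Both are nonzero, because $\eta=X^{1/2}Av\neq0$. The splitting equations give
$$RAv=i\mu v,\quad\langle Av,v\rangle=i\mu,\qquad RA^*u=-i\mu u,\quad\langle Au,u\rangle=-i\mu\kappa .$$
By accretivity, the last equation implies $A^*u=-Au$. Thus $RA=i\mu$ on $\operatorname{span}\{u,v\}$. By convexity of the numerical range, this span contains a neutral eigenvector.

By symmetry, it remains to treat the case $XAY'=X'AY=0$. Put $\Delta:=X-X'=Y-Y'\ne0$. Then $XA\Delta=X'A\Delta=YA^*\Delta=0$. In some irreducible representation, $\Delta$ has an eigenvector $\xi$ with nonzero eigenvalue. So $XA\xi=X'A\xi=YA^*\xi=0$. From $\Delta A\xi=0$ we get $\langle A\xi,\xi\rangle=0$, and hence $A^*\xi=-A\xi$. Therefore $RA\xi=0$, and $\xi$ is a neutral eigenvector.

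(ii) Each proper left ideal is annihilated by a pure state. Hence $A$ and $A^*$ are left invertible. Two different splittings remain different in some irreducible representation. There $0\notin W(A)$, so $A$ has an accretive rotation. Applying (i) to the image algebra gives a pure state vanishing at $A$. $\square$

**Lemma 8.** *Let $A_k\to A$ and $R_k\to R$, with every $A_k$ accretive, and let $(X_k,Y_k)$ be a splitting of $R_k$ for $A_k$. If $(A,R)$ has no neutral eigenvector, then $(X_k,Y_k)$ converges in norm to a splitting of $R$ for $A$.*

**Proof.** We first prove boundedness. Represent $\mathfrak B$ faithfully, and suppose that $\|Y_k\|\to\infty$ along a subsequence. Choose $\xi_k\to0$ such that $v_k:=Y_k^{1/2}\xi_k$ is a unit vector. Put $T_k:=R_kA_k$ and $C_k:=Y_k^{1/2}A_kY_k^{1/2}$. Since $R_kA_kY_k^{1/2}=Y_kA_kY_k^{1/2}$,
$$T_k^nv_k=Y_k^{1/2}C_k^n\xi_k,\qquad\|C_k^{n+1}\xi_k\|^2=\langle A_k^*R_kA_kT_k^nv_k,T_k^nv_k\rangle .$$
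Thus $C_k^n\xi_k$ is bounded in $k$ for each $n$.

For accretive $C$ and $s>0$, the operator $(I+sC)^{-1}$ is a contraction, and
$$C=s^{-1}\bigl(I-(I+sC)^{-1}\bigr)+s(I+sC)^{-1}C^2 .$$
This gives the Landau-type inequality $\|C\zeta\|\le2\|\zeta\|/s+s\|C^2\zeta\|$ (compare [8]). Since $s$ is arbitrary, induction shows that $C_k^n\xi_k\to0$ for each $n$. Hence, for all $m,n\ge0$,
$$\langle A_kT_k^mv_k,T_k^nv_k\rangle=\langle C_k^{m+1}\xi_k,C_k^n\xi_k\rangle\to0 .$$

Let $T:=RA$, and let $v$ be the cyclic vector of a weak\* cluster point of the vector states of $v_k$. The closed span of the vectors $T^nv$ is nonzero and $T$-invariant, and the form of $A$ vanishes on it. The restriction of $T$ to this space has an approximate eigenvalue $\lambda$. A cluster point of the corresponding vector states vanishes at $A$ and at $(T-\lambda)^*(T-\lambda)$. Its cyclic vector is a neutral eigenvector, a contradiction.

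So $(X_k,Y_k)$ is bounded. If it is not Cauchy, two of its subsequences define different splittings of the constant $R$, for the constant $A$, in $\ell^\infty(\mathfrak B)/c_0(\mathfrak B)$. Apply Lemma 7(i) there and restrict the representation to the constants. This again gives a neutral eigenvector. $\square$

The first step of the next proof is the classical construction of a definite invariant subspace for a uniformly dissipative operator in a Krein space; see [9, 14].

**Lemma 9.** *If $A$ is accretive and $(A,R)$ has no neutral eigenvector, then $R$ has a splitting in $\mathfrak B$. In particular, every self-adjoint $R$ has one if $A$ is strictly accretive.*

**Proof.** Represent $\mathfrak B$ faithfully. Suppose first that $\operatorname{Re}A\succeq\delta I$ with $\delta>0$, and that $R$ is invertible. Put $J:=R^{-1}$ and $T:=RA$. For real $s$, the element $T-is=R(A-isJ)$ is invertible. Let $P\in\mathfrak B$ be the Riesz idempotent of $T$ for the right half-plane. Since $JT+T^*J=A+A^*$, every $w\in\operatorname{ran}P$ satisfies
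$$\langle Jw,w\rangle=\int_0^\infty\langle(A+A^*)e^{-tT}w,e^{-tT}w\rangle\,dt\ge\frac{\delta}{\|T\|}\|w\|^2 .$$
Using $e^{tT}$ instead, we get $\langle Jw,w\rangle\le0$ on $\ker P$.

Thus $G:=P^*JP+(I-P)^*(I-P)$ is positive and invertible. Put
$$Y:=PG^{-1}P^*\succeq0,\qquad X:=Y-R .$$
From $GP=P^*JP$ we get $YJP=P$, so $XJP=0$. As $T$ commutes with $P$, it follows that $XAY=XJTY=0$. It also follows that $XJX=-X$. For $z=X\zeta$ we have $P^*Jz=0$, and therefore
$$-\langle X\zeta,\zeta\rangle=\langle Jz,z\rangle=\langle J(I-P)z,(I-P)z\rangle-\langle JPz,Pz\rangle\le0 .$$
So $(X,Y)$ is a splitting.

Next let $A$ be strictly accretive and $R$ arbitrary. The self-adjoint matrices
$$\begin{bmatrix}R&k^{-1}I\\k^{-1}I&-R\end{bmatrix}$$
over $\mathfrak B$ are invertible, so they have splittings for $A\oplus A$. By Lemmas 8 and 7, their limit $R\oplus(-R)$ has a unique splitting. By uniqueness, this splitting commutes with $I\oplus(-I)$. Its first diagonal block is a splitting of $R$.

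In the general case, apply Lemma 8 with $A_k:=A+k^{-1}I$ and $R_k:=R$. $\square$

**Lemma 10.** *Let $\mathfrak B\subseteq B(H)$ be an irreducible unital C\*-algebra, and let $A\in\mathfrak B$ satisfy $0\notin W(A)\cup W_e(A)$. Then no pure state of $\mathfrak B$ vanishes at $A$, and every self-adjoint $R\in\mathfrak B$ has a splitting in $\mathfrak B$.*

**Proof.** By (F4) and (F5), the value of a pure state at $A$ lies in $W(A)\cup W_e(A)$. This proves the first assertion.

If no state at all vanishes at $A$, then $A$ has a strictly accretive rotation, and Lemma 9 applies. So assume $\varphi(A)=0$ for some state $\varphi$. Then $H$ is infinite dimensional, and $\mathfrak B$ contains the compact operators by (F4) and (F5). Rotate so that $A$ is accretive, and put $N:=\ker\operatorname{Re}A$.

We claim that $\dim N<\infty$. By convexity, there is a sign $\sigma$ with $\langle Av,v\rangle\in i\sigma(0,\infty)$ for all nonzero $v\in N$. By (F4),
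$$\varphi=\sum_j\langle\,\cdot\,v_j,v_j\rangle+\varphi_s,$$
where $\varphi_s$ is positive and annihilates the compact operators. Each $v_j$ lies in $N$, and some $v_j$ is nonzero because $0\notin W_e(A)$. Hence $\varphi_s(A)\in-i\sigma(0,\infty)$, so $W_e(A)$ meets this ray. If $N$ were infinite dimensional, $W_e(A)$ would also meet $i\sigma[0,\infty)$ and would contain $0$. This proves the claim.

Let $E$ be the largest $RA$-invariant subspace of $N$. On $E$ we have $A^*=-A$, and the form of $A$ vanishes only at zero. Thus $H_1:=(AE)^\perp=(A^*E)^\perp$ is a complement of $E$. Let $\Pi$ be the projection onto $E$ along $H_1$, and let $P$ be the orthogonal projection onto $E$. Then
$$G:=I-\Pi(I-P)\in\mathfrak B$$
is invertible, fixes $E$ pointwise, and maps $E^\perp$ onto $H_1$.

Consequently $A':=G^*AG$ has the form $A_0\oplus A_1$ on $E\oplus E^\perp$, with $A_0$ invertible. Put $R':=G^{-1}R(G^*)^{-1}$. Since $R'A'=G^{-1}RAG$ leaves $E$ invariant, so does $R'$. Hence $R'=R_0\oplus R_1$.

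The set $W(A_0)$ is compact and omits $0$. So $R_0$ has a splitting for $A_0$, by rotation and Lemma 9.

The operator $A_1$ is accretive, and $0\notin W_e(A_1)$ because $G$ preserves finite codimension. If $z\in\ker\operatorname{Re}A_1$ were an eigenvector of $R_1A_1$, then $Gz\in N$ would be an eigenvector of $RA$ outside $E$. So no such $z$ exists.

Suppose now that $(A_1,R_1)$ has a neutral eigenvector in a representation of $(I-P)\mathfrak B(I-P)$. This vector is annihilated by $\operatorname{Re}A_1$. By the preceding paragraph, its components in the copies of the identity representation vanish. By (F4) and (F5), $0\in W_e(A_1)$, a contradiction. So Lemma 9 gives a splitting of $R_1$.

If $(X',Y')$ is the direct sum of these two splittings, then $(GX'G^*,GY'G^*)$ is a splitting of $R$ for $A$. $\square$

We can now prove the results stated in the introduction.

**Proof of Theorem 1.** The implication (3) ⇒ (4) is trivial, and (4) ⇒ (1) is Lemma 6.

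Assume (1). One-element families give $0\notin W(A_\alpha)$, and (F5) gives $0\notin W_e(A_\alpha)$. If no $\delta$ as in (2) existed, we could choose pure vectors $v_k$ in distinct spaces $H_\alpha$ with $\langle Av_k,v_k\rangle\to0$. So (2) holds.

Assume (2). There is a finite set of unimodular numbers $\omega$ such that each nonexceptional $\alpha$ satisfies $\operatorname{Re}(\omega A_\alpha)\succeq(\delta/2)I$ for one of them. Group these $\alpha$ accordingly, and let each exceptional $\alpha$ form a group by itself. Let $\mathfrak J_1,\dots,\mathfrak J_m$ be the kernels of the representations of $\mathfrak M$ on the corresponding direct sums. Their intersection is zero. By Lemmas 9 and 10, in each $\mathfrak M/\mathfrak J_j$ every self-adjoint element has a splitting and no pure state vanishes at $A$.

A primitive ideal is prime, so it contains some $\mathfrak J_j$. Hence no pure state of $\mathfrak M$ vanishes at $A$. By Lemma 7(ii), $A$ is invertible, and splittings are unique in $\mathfrak M$ and in all its quotients.

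Fix $R=R^*\in\mathfrak A$. Suppose that $(X,X+R)$ and $(X',X'+R)$ are splittings modulo closed ideals $\mathfrak J$ and $\mathfrak J'$ respectively. Uniqueness modulo $\mathfrak J+\mathfrak J'$ gives $X-X'=Z+Z'$ with $Z\in\mathfrak J$ and $Z'\in\mathfrak J'$. Then $X-Z=X'+Z'$ gives a splitting modulo both ideals, and hence modulo $\mathfrak J\cap\mathfrak J'$. By induction, $R$ has a splitting in $\mathfrak M$.

Its image in $\mathfrak M/\mathfrak A$ is a splitting of $0$, and so equals $(0,0)$. Thus the splitting lies in $\mathfrak A$. Since every self-adjoint $Q\in\mathfrak A$ has the form $ARA^*$, (3) follows. $\square$

**Proof of Corollary 1.** (a) The compact operators have only one class of irreducible representations, so item (2) applies directly. For $B(H)$, necessity follows from item (2), and sufficiency from Lemmas 10 and 7(ii).

(b) An irreducible representation is faithful, and either it is finite dimensional or its image contains no nonzero compact operator. So item (2) and (F5) imply that no state vanishes at $A$, which gives a strictly accretive rotation. Conversely, such a rotation implies item (1).

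(c) Necessity is part of item (1). For sufficiency, let $\varphi_k$ be mutually orthogonal pure states with $|\varphi_k(A)|<2^{-k}$. We must find a pure state vanishing at $A$. It is enough to find mutually orthogonal nonzero projections $P_k\in\mathfrak A$ with
$$\|P_jAP_k\|\le2^{-\max(j,k)}.\tag{8}$$
Indeed, $S_n:=\sum_{k\ge n}P_k$ then satisfies $\|S_nAS_n\|\to0$. The decreasing compact faces $\{\varphi:\varphi(S_n)=1\}$ have a common pure state, and this state vanishes at $A$.

We may assume that the $\varphi_k$ are all normal or all singular. A normal pure state is a vector state of a direct summand $B(H)$ of $\mathfrak A$. In the normal case, pass to a subsequence for which these summands are all distinct or all equal. If they are distinct, take the support projections of the $\varphi_k$. If they are equal, take the rank one projections onto vectors given by (F5).

For the singular case we use two facts from [16, III.2 and Theorem III.3.8]. The singular functionals form a closed subspace invariant under left and right multiplication. If $\psi$ is positive and singular, every nonzero projection dominates a nonzero projection on which $\psi$ vanishes. We apply them to
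$$\psi(T):=\sum_k2^{-k}\varphi_k(T+A^*TA+ATA^*).$$
Suppose that $P_1,\dots,P_{k-1}$ have been chosen, with sum $S$ and $\psi(S)=0$. Then $\varphi_k$ is a pure state of $(I-S)\mathfrak A(I-S)$, and it vanishes at $A^*SA$ and $ASA^*$. Apply (F2) in this corner to the compressions of $C=A,\ A^*SA,\ ASA^*$. The spectral projection $E\ne0$ of $h$ for $[1/2,1]$ satisfies $\|ECE-\varphi_k(C)E\|\le4\varepsilon$. For small $\varepsilon$, the norms of $EAE$, $SAE$ and $EAS$ are therefore less than $2^{-k}$. Choose a nonzero projection $P_k\preceq E$ with $\psi(P_k)=0$. This gives (8). $\square$

**Proof of Theorem 2.** Suppose that $A$ or $-A$ is strictly accretive. By Theorem 1, each problem has a unique solution on the complexification of $H$. For real $Q$, this solution equals its complex conjugate, so it is real.

Conversely, assume the Q-property. Taking $Q=-I$ shows that $A$ is surjective. If $\langle Av,v\rangle$ took both signs on the space $F$ of Lemma 2, it would vanish at a nonzero vector of $F$. Lemma 12 (see Appendix) would then contradict Lemma 2(i). Hence $A$ is invertible by Lemma 2(ii), $F=H$, and we may assume that $A$ is accretive.

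Suppose $\inf W(A)=0$. Either $0\in W(A)$, or the spectral subspaces of $\operatorname{Re}A$ for $[0,\varepsilon]$ are all infinite dimensional and $0\in W_e(A)$. In both cases there is a finite or infinite sequence of unit vectors $v_k$ with $\inf_k\langle Av_k,v_k\rangle=0$ and with the spaces $\operatorname{span}\{v_k,Av_k\}$ mutually orthogonal. A direct sum of operators from (F6) gives a symmetric $R$ with $\|R\|\le\|A^{-1}\|$ and $RAv_k=v_k$ for all $k$. By Lemma 1, $R$ has no splitting, a contradiction. $\square$

**Example 1.** On real or complex $\ell^2$, let
$$A:=\bigoplus_{n\ge1}\begin{bmatrix}1/n&1\\-1&1/n\end{bmatrix}.$$
Then $A$ is invertible and $0\notin W(A)$, so SDLCP$(M_A,0)$ has only the zero solution. For real matrices, that condition is equivalent to the Q-property [3]. Here the Q-property fails, since $0\in W_e(A)$.

It also fails in the complex C\*-algebra generated by $I$, $A$ and the compact operators. The pure states of this algebra are the vector states and two characters with values $\pm i$ at $A$, and none vanishes at $A$. So Corollary 1(c) does not extend to all unital C\*-algebras.

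**Example 2.** On complex $\ell^2$ with basis $e_0,e_1,\dots$, let
$$A:=\operatorname{diag}(-1,\ 1+i,\ 1+i/2,\ 1+i/3,\dots).$$
Then $W_e(A)=\{1\}$, and $\langle Av,v\rangle$ is real only for $v\in\mathbb Ce_0$. By Corollary 1(a), $M_A$ has the Q-property. However, $(e_0+e_n)/\sqrt2$ gives the value $i/(2n)$. So $0$ lies in the closure of $W(A)$, and the Q-property fails for each $A-\frac{i}{2n}I$. Unlike the matrix case, the Q-property is therefore not stable under small perturbations of $A$.

## Appendix

This appendix contains the two finite dimensional facts used in Lemma 3 and Theorem 2.

**Lemma 11.** *If $\langle Av,v\rangle$ takes every complex value on a subspace $F$, then there are $v_1,v_2\in F$ with*
$$\langle Av_1,v_1\rangle=-1,\qquad\langle Av_2,v_2\rangle=1,\qquad\langle Av_2,v_1\rangle\ne\overline{\langle Av_1,v_2\rangle}.$$

**Proof.** Replace $F$ by a finite dimensional subspace on which the values $\pm1,\pm i$ occur. The Hermitian form $s(u,v):=\langle(\operatorname{Im}A)u,v\rangle$ is indefinite on $F$. Let $Z:=\{z\in F:s(z,z)=0\}$. The sets $Z_\pm:=\{z\in Z:\pm\langle Az,z\rangle>0\}$ are nonempty and open in $Z$.

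Choose coordinates that diagonalize $s$. Since $s$ is indefinite, the points of $Z$ with no zero coordinate are dense in $Z$. Take such a point in $Z_\pm$. A small change of the argument of any one coordinate keeps it in $Z_\pm$. So each of $Z_+$ and $Z_-$ spans $F$.

As $s\ne0$, there are $v_1\in Z_-$ and $v_2\in Z_+$ with $s(v_2,v_1)\ne0$. Rescale them, and note that $\langle Av_2,v_1\rangle-\overline{\langle Av_1,v_2\rangle}=2i\,s(v_2,v_1)$. $\square$

The last lemma uses the rank two test matrix of [3]. Write $x\otimes y$ for the operator $z\mapsto\langle z,y\rangle x$.

**Lemma 12.** *Let $H$ be real. Suppose that $v\ne0$, $\langle Av,v\rangle=0$ and $\langle Aw,w\rangle\ne0$. Then one of the operators $\pm(v\otimes w+w\otimes v)$ has no splitting.*

**Proof.** Changing the signs of $A$ and $v$ if necessary, assume $\langle Aw,w\rangle>0$ and $\langle Aw,v\rangle\le\langle Av,w\rangle$. Suppose that $R:=v\otimes w+w\otimes v$ has a splitting. By (F3), it has one with both ranges in the plane $\operatorname{span}\{v,w\}$. Among these, choose $(X,Y)$ with $\operatorname{trace}X$ minimal.

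The ranges of $X$ and $Y$ contain no common vector $z\neq0$, since otherwise we could subtract a small multiple of $z\otimes z$ from both. Neither operator is zero, since $R$ is indefinite. So $X=x\otimes x$ and $Y=y\otimes y$. Comparing coefficients in $Y-X=R$, and changing the sign of $x$ if needed, gives $y=av+bw$ and $x=av-bw$ with $ab=1/2$. Then
$$\langle Ay,x\rangle=\tfrac12\bigl(\langle Aw,v\rangle-\langle Av,w\rangle\bigr)-b^2\langle Aw,w\rangle<0,$$
which contradicts $XAY=0$. $\square$

## References

[1] C.A. Akemann, J. Anderson, G.K. Pedersen, Excising states of C\*-algebras, Canad. J. Math. 38 (1986) 1239–1260.

[2] W.N. Anderson, G.E. Trapp, Shorted operators II, SIAM J. Appl. Math. 28 (1975) 60–71.

[3] R. Balaji, Characterization of Q-property for multiplicative transformations in semidefinite linear complementarity problems, Linear Algebra Appl. 432 (2010) 2754–2763.

[4] P. Bhimasankaram, T. Parthasarathy, A.L.N. Murthy, G.S.R. Murthy, Complementarity problems and positive definite matrices, Algorithmic Oper. Res. 7 (2013) 94–102.

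[5] P.A. Fillmore, J.G. Stampfli, J.P. Williams, On the essential numerical range, the essential spectrum, and a problem of Halmos, Acta Sci. Math. (Szeged) 33 (1972) 179–192.

[6] M.S. Gowda, Y. Song, On semidefinite linear complementarity problems, Math. Program. 88 (2000) 575–587.

[7] M.S. Gowda, R. Sznajder, Some global uniqueness and solvability results for linear complementarity problems over symmetric cones, SIAM J. Optim. 18 (2007) 461–481.

[8] T. Kato, On an inequality of Hardy, Littlewood, and Pólya, Adv. Math. 7 (1971) 217–218.

[9] Ju.L. Daleckii, M.G. Krein, Stability of Solutions of Differential Equations in Banach Space, Amer. Math. Soc., Providence, 1974.

[10] C. Mondal, R. Balaji, Characterization of Q-property for cone automorphisms in second-order cone linear complementarity problems, Linear Multilinear Algebra 70 (2022).

[11] K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, Linear Algebra Appl. 5 (1972) 65–108.

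[12] G.K. Pedersen, C\*-Algebras and Their Automorphism Groups, Academic Press, London, 1979.

[13] D. Sampangi Raman, Some Contributions to Semidefinite Linear Complementarity Problems, Ph.D. Thesis, Indian Statistical Institute, Kolkata, 2002.

[14] A.A. Shkalikov, On invariant subspaces of dissipative operators in a space with indefinite metric, arXiv:math/0412116.

[15] K.C. Sivakumar, A complementarity property of rank-one multiplicative maps, arXiv:2609.37197.

[16] M. Takesaki, Theory of Operator Algebras I, Springer, New York, 1979.
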